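# Identifiability of Probability Measures from Aggregate Data under a Steep Sigmoidal Change of Environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether one population mean, recorded in one experiment, can determine the joint distribution of many individual parameters. Each individual obeys an analytic differential equation, and a common environment moves its vector field from $f_0$ to $f_1$ along a logistic curve. Under a density condition on the Lie brackets of $f_0$ and $f_1$, we prove that for every sufficiently steep switch the mean of a single linear output determines the joint law of all parameters and initial states on a given compact set. A finite rank condition, which holds generically, gives the same conclusion locally. We verify the density condition for the FitzHugh–Nagumo equations and for a family of scalar polynomial models with arbitrarily many parameters. For the latter family an instantaneous switch fails on every parameter set with interior. The proof uses the monodromy of the model around the complex poles of the switch.

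**Mathematics Subject Classification:** 34A55, 93B30, 62G05, 34M35.

**Key words:** aggregate data; identifiability; Prohorov metric; holonomy; Lie brackets; consistency of least squares.

## 1 Motivation

When individuals cannot be followed separately, the distribution of their parameters has to be inferred from population averages. Banks and Thompson [2] study this problem for a differential equation with individual parameters $\theta=(q,y_0)$ and a common environment $\psi$. They prove that the least squares estimator of the law of $\theta$ is consistent in the Prohorov metric, provided that the mean output determines that law. This is their assumption (A7), and they give no criterion for it.

The assumption asks a great deal. The data are one function of one variable, while the unknown is an arbitrary measure in several variables. We therefore ask whether an ordinary change in the common environment, carried out once, can make (A7) true however many parameters vary across the population.

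Let $Y\subset\mathbb R^s$ and $Q\subset\mathbb R^r$ be open and convex, and let $f_0,f_1:Y\times Q\to\mathbb R^s$ be real analytic. The individual model is

$$
\frac{dy}{dt}=(1-\psi(t))f_0(y;q)+\psi(t)f_1(y;q),\qquad y(0)=y_0, \tag{1.1}
$$

and the environment is a logistic switch with midpoint $t_*\ge0$ and steepness $\kappa$,

$$
\psi(t)=\frac1{1+e^{-\kappa(t-t_*)}}. \tag{1.2}
$$

The parameter $\theta=(q,y_0)$ lies in a compact set $\Theta\subset Q\times Y$. For a fixed nonzero row vector $C$ and a probability measure $P\in\mathcal P(\Theta)$, the mean output is

$$
v(t;P)=\int_\Theta Cy(t;\theta)\,dP(\theta).
$$

Throughout, $[0,t_f]$ is any interval containing $t_*$ on which the solutions exist for all $\theta\in\Theta$. We call the model *identifiable on $\Theta$* if two measures are equal whenever their mean outputs agree at infinitely many points of $[0,t_f]$.

We show that the model is identifiable for all sufficiently large $\kappa$ if the Lie brackets of even length in $f_0,f_1$ span a dense set of vector fields (Theorem 4.1). If they only span the 2-jets at one point, which is a generic property, the same holds on a small parameter set (Theorem 4.2). No assumption is made on the measures. The conclusion can fail in the limit $\kappa=\infty$ (Proposition 6.1).

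The closest earlier work that we know is that of Chen [5], who recovers a population density from one integrated output of an ensemble of Bloch equations. His notion of observability compares the responses to all control inputs. Zeng, Waldherr, Ebenbauer and Allgöwer [14] treat linear systems without inputs, but observe the whole distribution of the output at each time. For a single individual, Sussmann [13] showed that a generic input distinguishes all states that can be distinguished at all. Sontag and Wang [11] obtained smooth inputs that do this for all analytic systems at once. These genericity theorems do not decide whether a specified input such as (1.2) works, and step inputs are known to be insufficient for bilinear systems [12].

In statistics, Browning et al. [4] study random differential equations within parametric families of distributions. Le, Bariletto, Rinaldo and Ho [7] show that, for broad classes of mixture kernels, an excess of parameters forces a differential equation in $\theta$ that destroys identifiability. Our results give nonlinear models, driven by one elementary input, in which the number of parameters is no obstacle.

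The mechanism is as follows. The poles of $\psi$ are common to all individuals, so the mean can be continued analytically around them. Loops around the poles then play the part of further experiments. Section 2 shows that these loops approximate the flows of even brackets. Section 3 shows that a suitable finite family of contractions separates measures, and continues to do so after perturbation. This stability allows $\kappa$ to remain finite. Section 4 contains the main theorems, Section 5 the examples, and Section 6 the comparison with a step.

## 2 The Holonomy of the Switch

We regard $f_0,f_1$ as vector fields in $y$ that leave $q$ fixed. Let $\mathfrak L$ be the real Lie algebra they generate. Let $\mathfrak L_{\rm ev}$ and $\mathfrak L_{\rm odd}$ be the spans of the brackets of even and odd length, where $f_0$ and $f_1$ have length one. All these fields extend holomorphically to one neighborhood $\mathcal U\subset\mathbb C^{s+r}$ of $Y\times Q$. We write $e^{\tau X}$ for the flow of $X$ at real time $\tau$, on its natural domain in $\mathcal U$.

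Since $\psi'=\kappa\psi(1-\psi)$, taking $x=\psi$ as the independent variable turns (1.1) into

$$
\frac{dy}{dx}=\frac1\kappa\left(\frac{f_0(y;q)}{x}+\frac{f_1(y;q)}{1-x}\right). \tag{2.1}
$$

The time $t_*$ corresponds to $x=1/2$. A loop in $\mathbb C\setminus\{0,1\}$ based at $1/2$ is *admissible* on $E\subset\mathcal U$ if every solution starting in $E$ continues along it inside $\mathcal U$. The map from initial to final values is its *holonomy*. The monodromy of the linear version of (2.1) is a classical tool, used for instance to prove the independence of polylogarithms [9].

**Definition 2.1.** *A holomorphic map $\Phi$ from an open subset of $\mathcal U$ into $\mathcal U$ is attainable if the following holds for every compact subset $E$ of its domain and every $\epsilon>0$. For each sufficiently large $\kappa$, some loop is admissible on $E$ and has holonomy within $\epsilon$ of $\Phi$ on $E$.*

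**Proposition 2.2.** *Every finite composition of flows of elements of $\mathfrak L_{\rm ev}$ is attainable.*

*Proof.* Concatenating loops shows that compositions of attainable maps are attainable. A map is also attainable if, on each compact subset of its domain, it is a uniform limit of attainable maps.

Let $\mathfrak g$ be the set of holomorphic fields $X$ on $\mathcal U$ for which $e^{\tau X}$ is attainable for all real $\tau$. The Trotter product formula and the commutator formula converge locally uniformly on the domain of the limiting flow. Hence $\mathfrak g$ is a real Lie algebra.

Let $M_0$ be the holonomy of the counterclockwise circle $|x|=1/2$, and $M_1$ that of the clockwise circle $|x-1|=1/2$. Along these circles a solution moves by $O(1/\kappa)$. Integrating (2.1) gives

$$
M_j^{\pm1}=\mathrm{id}\pm\frac{2\pi i}{\kappa}f_j+O(\kappa^{-2}),
$$

uniformly on compact subsets of $\mathcal U$. By the convergence of Euler's method, $M_j^{\lfloor\kappa\tau/2\pi\rfloor}$ tends to $e^{\tau if_j}$ locally uniformly, and the corresponding loops are eventually admissible. Thus $if_0,if_1\in\mathfrak g$.

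A bracket of length $2m$ in $if_0,if_1$ is $(-1)^m$ times the same bracket in $f_0,f_1$. Therefore $\mathfrak L_{\rm ev}\subset\mathfrak g$. □

## 3 Some Results on Contractions

We begin with a form of the Baouendi–Treves approximation formula [3].

**Lemma 3.1.** *Let $O\subset\mathbb R^m$ be open and convex, and let $\sigma:O\to\mathbb C^m$ be $C^1$ with $\|D\sigma-I\|\le1/4$. A complex measure with compact support in $O$ that annihilates all polynomials in $\sigma$ is zero.*

*Proof.* Write $[z]^2=\sum z_i^2$. For $\varphi\in C_c(O)$ define the entire function

$$
\varphi_n(z)=(n/\pi)^{m/2}\int e^{-n[z-\sigma(x)]^2}\varphi(x)\det D\sigma(x)\,dx .
$$

The measure annihilates $\varphi_n\circ\sigma$. Convexity gives $\operatorname{Re}[\sigma(y)-\sigma(x)]^2\ge\frac7{16}|y-x|^2$. Substituting $x=y+u/\sqrt n$, we find that $\varphi_n(\sigma(y))$ converges boundedly to

$$
\varphi(y)\,\pi^{-m/2}\det A\int e^{-[Au]^2}du,\qquad A=D\sigma(y).
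$$

The factor multiplying $\varphi(y)$ equals one for real $A$ near $I$, and hence for the present $A$ by analytic continuation. So the measure annihilates $\varphi$. □

Fix bounded open convex sets $\Omega\subset\mathbb C^s$ and $Q_0\subset\mathbb R^r$. From now on $D$ denotes differentiation in $y$, and maps are composed with $q$ fixed. A *contraction* is a map $a(y;q)$, holomorphic near $\overline\Omega\times\overline Q_0$, such that

$$
a(\overline\Omega;q)\subset\Omega,\qquad \|Da-\tfrac12I\|<\tfrac1{100}\quad\text{on }\overline\Omega\times\overline Q_0 .
$$

It is injective in $y$, and it has a unique fixed point $p_a(q)$, which depends analytically on $q$. Put $\Lambda_a=Da(p_a)$, so that $\|\Lambda_a\|\le0.51$ and $\|\Lambda_a^{-1}\|\le1/0.49$. The next lemma is the Koenigs linearization.

**Lemma 3.2.** *The limit $\sigma_a=\lim_n\Lambda_a^{-n}(a^n-p_a)$ exists. It is injective and holomorphic in $y$, has invertible derivative, and satisfies $\sigma_a\circ a=\Lambda_a\sigma_a$. Uniformly on $\overline\Omega\times\overline Q_0$,*

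$$
a^n=p_a+\Lambda_a^n\sigma_a+O(0.3^n),\qquad
\|D\sigma_a-I\|\le5\operatorname{diam}(\Omega)\sup\|D^2a\| . \tag{3.1}
$$

*Proof.* With $R(y)=a(y)-p_a-\Lambda_a(y-p_a)$, telescoping gives

$$
\sigma_a(y)=y-p_a+\sum_{n\ge0}\Lambda_a^{-n-1}R(a^ny). \tag{3.2}
$$

The derivative of the $n$th term has norm at most $0.49^{-n-1}\,0.51^{2n}\operatorname{diam}(\Omega)\sup\|D^2a\|$. This proves convergence in $C^1$ and the second estimate. The first estimate follows from $\sigma_a(y)=y-p_a+O(|y-p_a|^2)$ and the functional equation. Finally, $\sigma_a$ is biholomorphic near $p_a$, and $\sigma_a=\Lambda_a^{-n}\sigma_a\circ a^n$ for every $n$. □

For an invertible diagonalizable matrix $L$, let $\log|L|$ be the matrix obtained by keeping the eigenvectors and replacing each eigenvalue $\lambda$ by $\log|\lambda|$.

**Definition 3.3.** *Contractions $a_0,\dots,a_r,\ b_1,\dots,b_s,\ c_1,c_2,c_3$ form a separating family if, with $\sigma=\sigma_{a_0}$, the following hold for all $q\in\overline Q_0$.*

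**(S1)** *$\|D\sigma-I\|<1/4$ on $\overline\Omega$.*

**(S2)** *For $1\le j\le r$, the eigenvalues $\lambda_{j1},\dots,\lambda_{js}$ of $\Lambda_{a_j}$ lie one each in the interiors of $s$ fixed disjoint closed discs in $\{|\zeta|>0.3\}$. For some constant $\delta>0$ and all $i_1,\dots,i_r$, the Jacobian matrix of $q\mapsto\delta^{-1}(\lambda_{1i_1},\dots,\lambda_{ri_r})$ is at distance less than $1/4$ from $I$.*

**(S3)** *The vectors $\sigma(p_{b_1}),\dots,\sigma(p_{b_s})$ span $\mathbb C^s$.*

**(S4)** *For $l=1,2$, the derivative $L_l$ of $\sigma c_l\sigma^{-1}$ at its fixed point has simple eigenvalues. The matrices $I,\log|L_1|,\log|L_2|$ generate the complex Lie algebra $\mathfrak{gl}_s(\mathbb C)$.*

**(S5)** *The Jacobian determinant of $\sigma c_3\sigma^{-1}$ is not constant in $y$.*

These conditions are open. Indeed, by Cauchy's estimates, (3.2) and the compactness of $\overline Q_0$, a separating family remains separating after a holomorphic perturbation that is sufficiently small on a fixed complex neighborhood of $\overline\Omega\times\overline Q_0$.

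Let $\Gamma$ be the countable set of all compositions of members of a separating family, including the identity. We first show that $\Gamma$ separates initial states when $q$ is fixed. Working in the linearizing chart of one contraction is a standard device in the study of holonomy groups [8, 10].

**Proposition 3.4.** *Fix $q\in\overline Q_0$. Let $h$ be a nonconstant holomorphic function on $\Omega$, and let $\nu$ be a complex measure with compact support in $\Omega\cap\mathbb R^s$. If $\int h\circ\gamma\,d\nu=0$ for all $\gamma\in\Gamma$, then $\nu=0$.*

*Proof.* Use $z=\sigma(y)$ as coordinate, so that $a_0$ is a linear map $\Lambda$. We need an elementary fact about a matrix $A$, a vector $u$ and a linear form $\ell$:

$$
\text{if all eigenvalues of }A\text{ exceed }\varrho\text{ in modulus and }\ell(A^nu)=O(\varrho^n),\text{ then }\ell(u)=0. \tag{3.3}
$$

This holds because the rational function $\ell((\zeta-A)^{-1}u)$ then has no poles and vanishes at infinity.

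*Step 1: no nonempty proper analytic subset is forward invariant under $\Gamma$.* Suppose there is one, and let $\mathcal I$ be the ideal of holomorphic functions on $\Omega$ that vanish on it. Since $\Omega$ is convex, Cartan's Theorem A gives $\mathcal I\ne0$.

Let $m(z)$ be the least order of vanishing at $z$ of a member of $\mathcal I$. It is upper semicontinuous, and $m(\gamma z)\ge m(z)$ because $\mathcal I\circ\gamma\subset\mathcal I$. Iterating a generator shows that $m$ attains its maximum $m_*\ge1$ at the fixed point of that generator. Thus $Z=\{m=m_*\}$ is forward invariant and contains all these fixed points.

Take a member of $\mathcal I$ of order $m_*$ at $0$. One of its derivatives $\varphi$ of order $m_*-1$ has $D\varphi(0)\ne0$, and $\varphi$ vanishes on $Z$. For $z\in Z$,

$$
0=\varphi(\Lambda^nz)=D\varphi(0)\Lambda^nz+O(0.3^n).
$$

By (3.3), $Z$ lies in the kernel of $D\varphi(0)$. This contradicts (S3).

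*Step 2: in each degree, the leading terms are either absent or arbitrary.* Let $W$ be the span of the functions $h\circ\gamma$, and let $J_k(z)$ be the space of $k$-jets at $z$ of members of $W$. Pullback by $\gamma$ embeds $J_k(\gamma z)$ in $J_k(z)$. The set where $\dim J_k$ is not maximal is therefore forward invariant, and it is empty by Step 1. So $J_k$ is a holomorphic vector bundle, and these embeddings are isomorphisms.

Let $S_k(z)$ be the kernel of $J_k(z)\to J_{k-1}(z)$, with $S_0=J_0$. This is a holomorphic bundle of spaces of homogeneous polynomials of degree $k$. Let $\mathfrak h(z)\subset\mathfrak{gl}_s(\mathbb C)$ be the Lie algebra that stabilizes $S_k(z)$. Then

$$
\mathfrak h(\gamma z)=D\gamma(z)\,\mathfrak h(z)\,D\gamma(z)^{-1}.
$$

Since $\mathfrak h$ is the kernel of a holomorphic bundle map, Step 1 shows that it too has constant dimension. It thus varies holomorphically.

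In fact $\mathfrak h$ is constant. If $X\in\mathfrak h(z)$, then $\Lambda^nX\Lambda^{-n}\in\mathfrak h(\Lambda^nz)$, and this subspace is within $O(0.51^n)$ of $\mathfrak h(0)$. Conjugation by $\Lambda$ preserves $\mathfrak h(0)$, so conjugating back gives

$$
\operatorname{dist}(X,\mathfrak h(0))=O\big((51/49)^{2n}\,0.51^n\big)\to0 .
$$

At the fixed point of $c_l$, $l=1,2$, the space $S_k$ is invariant under the diagonalizable action of $L_l$. On each eigenspace of that action, $\log|L_l|$ acts as a scalar. Hence $\log|L_l|\in\mathfrak h$. Also $I\in\mathfrak h$, so (S4) gives $\mathfrak h=\mathfrak{gl}_s(\mathbb C)$. The homogeneous polynomials of degree $k$ form an irreducible module, so $S_k$ is either zero or the whole space.

*Step 3: no $S_k$ is zero.* Suppose that $k$ is the least index with $S_k=0$. Then $k\ge1$, and the derivatives of order $k$ of a member of $W$ are linear functions of its $(k-1)$-jet, with holomorphic coefficients. By uniqueness for linear differential equations along paths, a member of $W$ is determined by that jet at one point. By minimality of $k$, every such jet occurs.

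Thus $W$ is finite dimensional, and the determinant $w(z)$ of the $(k-1)$-jets of a basis never vanishes. Composition with $\gamma$ acts linearly on $W$, so the chain rule gives

$$
w(\gamma z)\,(\det D\gamma(z))^N=e_\gamma\,w(z).
$$

Here $e_\gamma$ is a constant, and the integer $N$ is positive when $k\ge2$. Taking $\gamma=\Lambda$ and evaluating at $0$ shows that $w(\Lambda z)=w(z)$. Hence $w$ is constant. If $k=1$, this makes $h$ constant. If $k\ge2$, it makes every $\det D\gamma$ constant, contrary to (S5).

*Step 4: all moments vanish.* We now know that $W$ realizes every finite jet at $0$. Given a multi-index $\alpha$, choose $N$ with $0.51^N<0.49^{|\alpha|}$, and choose $\varphi\in W$ with $\varphi(z)=z^\alpha+O(|z|^N)$. Then

$$
0=\int\varphi(\Lambda^nz)\,d\nu=\int(\Lambda^nz)^\alpha\,d\nu+O(0.51^{Nn}).
$$

Apply (3.3) to the action of $\Lambda$ on homogeneous polynomials of degree $|\alpha|$. It gives $\int\sigma^\alpha\,d\nu=0$. By (S1) and Lemma 3.1, $\nu=0$. □

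It remains to separate different values of $q$. The eigenvalues in (S2) do this.

**Theorem 3.5.** *Let $h$ be a nonconstant affine function of $y$, and let $\nu$ be a complex measure with compact support in $(\Omega\cap\mathbb R^s)\times Q_0$. If*

$$
\int h(\gamma(y;q))\,d\nu(y,q)=0\qquad\text{for all }\gamma\in\Gamma,
$$

*then $\nu=0$.*

*Proof.* Consider functions $g$ that are continuous on $\Omega\times\overline Q_0$ and holomorphic in $y$. Call $g$ *null* if $\int g\circ\gamma\,d\nu=0$ for all $\gamma\in\Gamma$. Let $\Pi_{ji}(q)$ be the spectral projection of $\Lambda_{a_j}(q)$ belonging to $\lambda_{ji}(q)$, and put

$$
T_{ji}g=Dg(p_{a_j})\,\Pi_{ji}\,\sigma_{a_j}.
$$

We claim that if $g$ is null, then $\lambda_{ji}^nT_{ji}g$ is null for all $n\ge0$.

Fix $j$ and $\gamma$. Let $m_i$ be the image of the measure $(T_{ji}g\circ\gamma)\nu$ under $\lambda_{ji}$. By (3.1) and Taylor's formula,

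$$
0=\int g\circ a_j^n\circ\gamma\,d\nu=\int g(p_{a_j})\,d\nu+\sum_i\int\lambda^n\,dm_i(\lambda)+O(0.3^n).
$$

Letting $n\to\infty$ shows that the first term on the right vanishes. Therefore the Laurent series at infinity of

$$
G(\zeta)=\sum_i\int\frac{dm_i(\lambda)}{\zeta-\lambda}
$$

converges for $|\zeta|>0.3$. The complement of the discs of (S2) in that region is connected, so $G$ extends holomorphically across each disc. Integrating $\zeta^nG(\zeta)$ around the $i$th disc gives $\int\lambda^n\,dm_i=0$. This proves the claim.

The operators $T_{ji}$ commute with multiplication by functions of $q$. Applying the claim $r$ times, we find that $T_{ri_r}\cdots T_{1i_1}h$ is null after multiplication by any polynomial in $\lambda_{1i_1},\dots,\lambda_{ri_r}$. Now apply Lemma 3.1 and (S2) to the $q$-marginal of $\big((T_{ri_r}\cdots T_{1i_1}h)\circ\gamma\big)\nu$. It follows that the polynomial can be replaced by any continuous function of $q$.

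Put $T_j=\sum_iT_{ji}$ and $h^*=T_r\cdots T_1h$. Summing over the indices shows that $\varphi(q)h^*$ is null for every continuous $\varphi$. Since $T_jg=Dg(p_{a_j})\sigma_{a_j}$ and $D\sigma_{a_j}$ is invertible, induction shows that $Dh^*$ never vanishes.

Disintegrate $\nu$ into complex measures $\nu_q$ over the $q$-marginal of $|\nu|$. Because $\Gamma$ is countable, for almost every $q$ we have $\int h^*\circ\gamma\,d\nu_q=0$ for all $\gamma$. Proposition 3.4 gives $\nu_q=0$. □

## 4 Identifiability and Consistency of the Estimator

### 4.1 Identifiability

We use the following assumptions.

**(B1)** For every $\theta\in\Theta$, the solution of $y'=f_0(y;q)$, $y(0)=y_0$, exists in $Y$ on $[0,t_*]$.

**(B2)** On each compact subset of $Y\times Q$, every polynomial map $(y,q)\mapsto X(y;q)\in\mathbb R^s$ is a $C^2$ limit of elements of $\mathfrak L_{\rm ev}$.

**(B3)** At a given point $(\bar y,\bar q)$, the 2-jets in $(y,q)$ of the elements of $\mathfrak L_{\rm ev}$ comprise all 2-jets of maps into $\mathbb R^s$.

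Assumption (B2) is a version of the Lie algebra approximation condition of ensemble control [1]. Assumption (B3) can be certified by one nonzero determinant.

**Theorem 4.1.** *Under (B1) and (B2), there is $\kappa_0$ such that the model (1.1)–(1.2) is identifiable on $\Theta$ for every $\kappa\ge\kappa_0$ and every $C\ne0$.*

*Proof.* We construct a separating family from flows of even brackets, replace it by holonomies, and apply Theorem 3.5.

Since $\int_0^{t_*}\psi\,dt\le1/\kappa$, Gronwall's inequality and (B1) show that $y(t_*;\theta)$ converges uniformly on $\Theta$, as $\kappa\to\infty$, to the state reached under $f_0$. Choose a compact convex set $K\subset Y$ whose interior contains these limiting states. After translating $y$, we may assume that $0$ is interior to $K$. The output is then a nonconstant affine function $h$. Choose a bounded open convex set $Q_0$, with $\overline Q_0\subset Q$, that contains the projection of $\Theta$.

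Let $H_1=\operatorname{diag}(2,4,\dots,2^s)$. Let $H_2$ have ones next to the diagonal and zeros elsewhere. Both matrices have simple real eigenvalues. Polynomials in $\operatorname{ad}H_1$ isolate the nonzero entries of $H_2$, so $I,H_1,H_2$ generate $\mathfrak{gl}_s(\mathbb C)$.

Define reference maps by $a_0(y)=y/2$, which is the time one map of the field $-(\log2)y$, and by $e^X\circ a_0$ for the following fields $X$:

$$
\begin{array}{c|cccc}
\text{map}&a_j\ (1\le j\le r)&b_i&c_l\ (l=1,2)&c_3\\ \hline
X&(\epsilon H_1+\epsilon^2q_jI)y&\epsilon e_i&\epsilon H_ly&\epsilon y_1^2e_1
\end{array} \tag{4.1}
$$

Here $e_1,\dots,e_s$ is the standard basis. Fix $\epsilon>0$ small. These maps send $K$ into its interior, their derivatives are within $1/200$ of $I/2$, and $\sigma$ is the identity. The eigenvalues of $a_j$ are $\frac12\exp(\epsilon2^i+\epsilon^2q_j)$, so (S2) holds with $\delta=\epsilon^2/2$. The fixed point of $b_i$ is $2\epsilon e_i$, which gives (S3). We have $\log|L_l|=\epsilon H_l-(\log2)I$, which gives (S4). The Jacobian determinant of $c_3$ is $2^{-s}(1-\epsilon y_1/2)^{-2}$, which gives (S5).

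By (B2), for any $\eta>0$ there are compositions of flows of elements of $\mathfrak L_{\rm ev}$ within $\eta$ of the reference maps in $C^2(K\times\overline Q_0)$. These compositions are real analytic. Let $\Omega$ be the set of points of $\mathbb C^s$ at distance less than $\eta'$ from $K$. Choose $\eta'\le1$ so small that the flows are defined near $\overline\Omega\times\overline Q_0$ and the $C^2$ distance from the reference maps is at most $2\eta$ there.

For small $\eta$ and $\eta'$, the new maps send $K$ into $K$ and have derivatives within $1/100$ of $I/2$. They therefore send $\overline\Omega$ into $\Omega$ and are contractions. By (3.1), the new chart $\sigma$ is within $O(\eta)$ of the identity in $C^1$, uniformly in $\eta'$. Conditions (S2)–(S4) concern the fixed points, which lie in $K$, and (S5) can be checked at two points of $K$. So the new family is separating once $\eta$ is small enough.

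By Proposition 2.2 and openness, for every sufficiently large $\kappa$ there is a separating family consisting of holonomies of loops that are admissible on $\overline\Omega\times\overline Q_0$. Each of them maps that set into itself. Hence every $\gamma\in\Gamma$ is the holonomy of an admissible loop.

Now suppose that $v(\cdot;P)$ and $v(\cdot;P')$ agree at infinitely many points of $[0,t_f]$. Both are analytic near this interval, so they have the same germ at $t_*$. Let $\nu$ be the image of $P-P'$ under the continuous injective map $\theta\mapsto(y(t_*;\theta),q)$. The integral of $h$ along the solutions of (2.1), taken against $\nu$, vanishes near $x=1/2$. It continues analytically along every loop that is admissible on the support of $\nu$. Therefore

$$
\int h\circ\gamma\,d\nu=0\qquad\text{for all }\gamma\in\Gamma .
$$

Theorem 3.5 gives $\nu=0$, and so $P=P'$. □

**Theorem 4.2.** *Let $\bar\theta=(\bar q,\bar y_0)$, and suppose that its solution under $f_0$ reaches $\bar y\in Y$ at time $t_*$. If (B3) holds at $(\bar y,\bar q)$, then there are a compact neighborhood $\Theta$ of $\bar\theta$ and a number $\kappa_0$ such that the model is identifiable on $\Theta$ for every $\kappa\ge\kappa_0$ and every $C\ne0$.*

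*Proof.* Translate $(\bar y,\bar q)$ to the origin. Choose $X_1,\dots,X_N\in\mathfrak L_{\rm ev}$ whose 2-jets form a basis. By the inverse function theorem, the 2-jets of the maps $e^{\tau_1X_1}\circ\dots\circ e^{\tau_NX_N}$ fill a neighborhood of the identity among the 2-jets of maps that preserve $q$.

The 2-jets of those compositions of flows that fix the origin therefore form an open subgroup of the group of invertible 2-jets that fix the origin and preserve $q$. This subgroup contains the identity component. Hence there are compositions $a_0,\dots,a_r,c_1,c_2,c_3$ with the same 2-jets at the origin as the reference maps in (4.1).

At $q=0$ these maps are contractions of a small complex ball $\Omega$ about $0$, and (S1) follows from (3.1). By (3.2), $\sigma$ has the 2-jet of the identity at $0$. The eigenvalues in (S2) and their first derivatives in $q$, the matrices in (S4), and the gradient at $0$ of the determinant in (S5) are thus the same as for the reference maps.

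For (S3), choose $Z_i\in\mathfrak L_{\rm ev}$ with $Z_i(0;0)=e_i$, and put $b_i=e^{\tau Z_i}\circ a_0$ with $\tau>0$ small. Its fixed point at $q=0$ is $2\tau e_i+O(\tau^2)$.

All the conditions persist for $q$ in the closure of a small ball $Q_0$. Choose $\Theta$ so that the flow of $f_0$ carries it into $(\Omega\cap\mathbb R^s)\times Q_0$ at time $t_*$. The last two paragraphs of the previous proof now apply. □

**Proposition 4.3.** *For each $s,r$ there is an integer $m$ such that (B3) holds whenever the Taylor coefficients of $(f_0,f_1)$ at $(\bar y,\bar q)$ of order at most $m$ lie outside a fixed proper algebraic set.*

*Proof.* Let $N$ be the dimension of the space of 2-jets. The brackets $\operatorname{ad}_{f_1-f_0}^{4l-3}f_0$, $1\le l\le N$, have even length. The determinant of their 2-jets is a polynomial in the Taylor coefficients of order at most $m=4N-1$.

When $f_1-f_0=e_1$, these brackets are $\partial_{y_1}^{4l-3}f_0$. Their 2-jets then involve disjoint sets of coefficients and can be prescribed freely. So the polynomial is not identically zero. □

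### 4.2 Consistency

Let $V_j=v(t_j;P_0)+\mathcal E_j$ with $t_j\in[0,t_f]$, where the errors are independent and identically distributed with mean zero and finite variance. Let $P_n$ minimize $\sum_{j\le n}(V_j-v(t_j;P))^2$ over $\mathcal P(\Theta)$. Suppose that the empirical measures of the times $t_j$ converge weakly to $\mu$.

Theorem 4.3 of [2] states that $P_n\to P_0$ almost surely in the Prohorov metric under two further conditions. The map $P\mapsto v(\cdot;P)$ must be continuous into $C[0,t_f]$. In addition, by assumption (A7), $P_0$ must be the only zero of

$$
P\mapsto\int\big(v(t;P)-v(t;P_0)\big)^2\,d\mu(t).
$$

**Corollary 4.4.** *In the setting of Theorem 4.1 or Theorem 4.2, let $\kappa\ge\kappa_0$ and let $\mu$ have infinite support. Then (A7) holds for every $P_0\in\mathcal P(\Theta)$, and $P_n\to P_0$ almost surely in the Prohorov metric.*

*Proof.* The continuity condition follows from the uniform continuity of $y$ on $[0,t_f]\times\Theta$. Two mean outputs that agree $\mu$-almost everywhere agree on the support of $\mu$, so identifiability gives (A7). □

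## 5 Examples

In this section closures are taken in $C^\infty(Y\times Q)$. The space

$$
\mathfrak I=\overline{\mathfrak L_{\rm ev}}\cap\overline{\mathfrak L_{\rm odd}}
$$

is a closed ideal of $\overline{\mathfrak L}$. To verify (B2), it suffices to show that $\mathfrak I$ contains all polynomial fields. In both examples $Y=\mathbb R^s$, and solutions exist for all positive times because $|y|^2$ grows at most exponentially. Thus (B1) holds.

In the first example, each individual has its own polynomial kinetics and its own input levels before and after the switch.

**Corollary 5.1.** *Let $d\ge3$ be odd, and consider*

$$
y'=-y^d+\sum_{j=1}^{d-2}q_jy^j+(1-\psi(t))\alpha+\psi(t)\beta,\qquad \beta>\alpha. \tag{5.1}
$$

*On any compact parameter set, and for all sufficiently large $\kappa$, the mean of $y$ determines the joint law of $(q_1,\dots,q_{d-2},\alpha,\beta,y_0)$.*

*Proof.* Write $\partial=\partial_y$, $\omega=\beta-\alpha$ and $g=f_1-f_0=\omega\partial$. Up to nonzero constants, $\operatorname{ad}_g^{d-1}f_0$ equals $E=\omega^{d-1}y\partial$, and $\operatorname{ad}_g^df_0$ equals $\omega^d\partial$. The latter field is even, while $\omega\partial$ is odd.

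The operator $\operatorname{ad}_E^2$ preserves parity and multiplies fields $\varphi(\omega)\partial$ by $\omega^{2d-2}$. Polynomials in $\omega^{2d-2}$ are dense in $C^\infty(0,\infty)$. Hence $\partial\in\mathfrak I$, and applying $\operatorname{ad}_\partial^{d-1}$ to $f_0$ gives $y\partial\in\mathfrak I$.

The monomials of $f_0$ are eigenvectors of $\operatorname{ad}(y\partial)$ with distinct eigenvalues, so each lies in $\overline{\mathfrak L}$. It follows that $y^d\partial\in\mathfrak I$. Brackets with $\partial$, together with

$$
[y^2\partial,y^k\partial]=(k-2)y^{k+1}\partial,
$$

give $y^k\partial\in\mathfrak I$ for all $k\ge0$.

Let $\mathcal A$ be the set of smooth functions $\varphi$ of the parameters such that $\varphi y^k\partial\in\mathfrak I$ for all $k$. The identity

$$
[\varphi\partial,\tilde\varphi y^{k+1}\partial]=(k+1)\varphi\tilde\varphi\,y^k\partial \tag{5.2}
$$

shows that $\mathcal A$ is an algebra, and that it contains $\varphi$ whenever $\varphi\partial\in\overline{\mathfrak L}$. Thus $\mathcal A$ contains $\omega$ and $\alpha$. It contains $q_j$ as well, as we see by applying $\operatorname{ad}_\partial^j$ to $q_jy^j\partial$. So (B2) holds. □

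The second example is a population of uncoupled FitzHugh–Nagumo cells [6] that receive a common current.

**Corollary 5.2.** *Fix $I_0\ne0$, and consider*

$$
u'=u-\tfrac13u^3-w+I_0\psi(t),\qquad w'=\varepsilon(u+\alpha-\beta w),\qquad\varepsilon>0 .
$$

*On any compact parameter set, and for all sufficiently large $\kappa$, the mean of the voltage $u$ determines the joint law of $(\varepsilon,\alpha,\beta,u_0,w_0)$.*

*Proof.* The field $\partial_u$ is a multiple of $f_1-f_0$, so it is odd. It is also even, because $\operatorname{ad}_{\partial_u}^3f_0=-2\partial_u$. Hence $\mathfrak I$ contains $\partial_u$ and $u\partial_u=-\frac12\operatorname{ad}_{\partial_u}^2f_0$.

Decomposing $f_0$ under $\operatorname{ad}(u\partial_u)$ shows that $\overline{\mathfrak L}$ contains

$$
w\partial_u,\qquad U=\varepsilon(\alpha-\beta w)\partial_w,\qquad \varepsilon u\partial_w,\qquad u^3\partial_u .
$$

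It also contains $V=[\partial_u,\varepsilon u\partial_w]=\varepsilon\partial_w$. As before, $u^k\partial_u\in\mathfrak I$ for all $k$.

Let $\mathcal A$ be the set of smooth functions $\varphi(w,\varepsilon,\alpha,\beta)$ such that $\varphi u^k\partial_u\in\mathfrak I$ for all $k$. By (5.2), it is a closed algebra containing $1$ and $w$. Taking brackets shows that it is stable under $U$ and $V$. It therefore contains $\varepsilon=Vw$, and by closure it contains $1/\varepsilon$. It then contains

$$
\alpha-\beta w=\varepsilon^{-1}Uw,\qquad \beta=-\varepsilon^{-1}V(\alpha-\beta w),
$$

and hence $\alpha$. Thus $\varphi\partial_u\in\mathfrak I$ for every smooth function $\varphi$ of all the variables. Finally,

$$
[\varphi\partial_u,\varepsilon u\partial_w]=\varepsilon\varphi\,\partial_w-\varepsilon u\varphi_w\,\partial_u
$$

supplies every smooth multiple of $\partial_w$. So (B2) holds. □

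## 6 Comparison with an Instantaneous Switch

A steep sigmoid is commonly idealized as a step. For the present problem, this idealization can change the answer.

**Proposition 6.1.** *Replace (1.2) by the indicator function of $t>t_*$. Suppose that $q$ has distinct coordinates $\alpha,\beta$ such that $f_0$ does not depend on $\beta$ and $f_1$ does not depend on $\alpha$, as in (5.1). If $\Theta$ has nonempty interior, then two distinct measures in $\mathcal P(\Theta)$ have the same mean state throughout $[0,t_f]$.*

*Proof.* Near an interior point of $\Theta$, use $(q,y(t_*))$ as coordinates, and fix all of them except $\alpha$ and $\beta$. The trajectory before $t_*$ then depends only on $\alpha$, and the trajectory after $t_*$ depends only on $\beta$. For nearby values $\alpha'\ne\alpha$ and $\beta'\ne\beta$, the mixtures of Dirac measures

$$
\tfrac12\big(\Delta_{(\alpha,\beta)}+\Delta_{(\alpha',\beta')}\big)
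\quad\text{and}\quad
\tfrac12\big(\Delta_{(\alpha,\beta')}+\Delta_{(\alpha',\beta)}\big)
$$

give the same law of $y(t)$ at each time. □

In (5.1), then, a step can hide the dependence between an individual's old and new input levels, while every sufficiently steep logistic switch reveals it.

## 7 Concluding Remarks

We have shown that the identifiability assumption behind least squares estimation from aggregate data can be secured by one explicit experiment, with no restriction on the number of random parameters. The switch must be sufficiently steep. The result is global under (B2), and local under the generic condition (B3).

Several questions remain. The threshold $\kappa_0$ depends on the model and on $\Theta$, and our proof gives no numerical value for it. We do not know whether a threshold is needed at all in the two examples. The hypotheses exclude linear and Riccati equations, for which the Lie algebra of an individual is finite dimensional. Finally, the argument rests on analytic continuation and gives no rate of convergence. In the setting of Proposition 6.1 the inverse problem becomes arbitrarily ill conditioned as $\kappa\to\infty$, so the best steepness for a given sample size is a natural design problem.
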